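# Learning Topic-Aware Cascading Bandits from the Top of the List

Claude

*Autonomous unpublished manuscript*

## Abstract

In topic-aware cascading bandits, an item's click probability depends on the ordered history of topics above it, while deep positions are examined with exponentially small probability. We ask how far down the list a learner must observe in order to learn all of it. We answer this for history features generated by a stable linear recurrence of dimension $r$, a class that includes topic counts, coverage and finite-state memories. Whatever the cascade length $K\ge 2r$, the necessary and sufficient depth is $r$ when the recurrence is known and $2r$ when it is unknown. For fixed dimensions, the minimax number of rounds whose no-click probability exceeds the optimum by a factor $e^\varepsilon$ is $\widetilde\Theta(K^{2r}/\varepsilon^2)$ in the first case. With $K$ topics, it is $\widetilde\Theta(K^{4r+1}/\varepsilon^2)$ in the second. We also determine the minimax regret for known recurrences, up to factors polynomial in $K$ and $\log T$, and show that the existing optimistic algorithm can exceed it by a factor exponential in $K$. The main tool is a Turán-type inequality for products of noncommuting matrices.

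## 1 Introduction

A reader of a news briefing who stops at the first interesting story rarely reaches the end. In standard cascading bandits [12], this is a mild obstacle, since an uncertain item can be moved to the top without changing the reward [7]. In the topic-aware model (TopicCB) of Choi, Hwang and Oh [5], moving an item changes its topic history and hence its click probability. The response to a long history can then be observed only at the bottom of the list.

For an arbitrary known history representation, [5] proves a regret bound with leading term $\bar p^{(K-1)/2}d\sqrt T$, where $\bar p<1$ bounds the no-click probability of an item. Every policy has regret at most $\bar p^KT$, so this guarantee becomes informative only after about $\bar p^{-K}$ rounds. That is the time needed for a user to reach the last position.

However, there are at least $K!$ histories, so their features would normally be computed by an encoder that updates a small state after each topic. The same update acts at the top and at the bottom of the list. This suggests the following question: *how deep must users read before the learner can predict the whole cascade?*

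We answer it for stable linear encoders. Their memory need not fade, so truncating the history does not work. Exact identifiability is also insufficient, since extrapolation could amplify noise exponentially. Our contributions are as follows.

- We prove that the response to a history of length $n$ is controlled by the responses to its subsequences of length less than $r$, with amplification $O(n^{r-1})$. The order is sharp, and no condition number appears.
- We propose `TopicCB-Probe`, which uses only the top $r$ positions. It also learns an *unknown* encoder from the top $2r$ positions. Neither depth can be reduced.
- We show that its exponents of $K$, namely $2r$ and (with $K$ topics) $4r+1$, are optimal even for learners with full cascade feedback. Without stability, the cost can be exponential in $K$.
- We obtain regret $\bar p^KT^{2/3}\,\mathrm{poly}(K,\log T)$ for known encoders. At $T\approx\bar p^{-3K/2}$ this is polylogarithmic in $T$, whereas `TopicCB-UCB` [5] can incur $\Omega(T^{1/6})$ with one bit of topic memory.

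### 1.1 Related Work

**Cascading bandits.** For history-independent clicks, Choi, Lee and Oh [6] give regret $\widetilde O(\min\{K\bar p^{K-1},1\}d\sqrt T)$, using the exposure swapping of [7]. Our probes extend the idea of moving an item upward to moving a short subsequence upward. The closest work is [5], which also gives a local lower bound of order $p_{\rm loc}^{K-1}d\sqrt T$. Bandits with memory [2] concern dependence across rounds, without censoring by position. A minimum of $\sqrt T$ and $T^{2/3}$ rates also occurs for stochastic feedback graphs [8], and our regret lower bound uses the familiar tradeoff between costly and rare observations.

**Linear recurrences and weighted automata.** Classically, two $r$-state weighted automata that agree exactly on words shorter than $2r$ agree everywhere [14, 16]. Chen, Ma and Li [4] study such thresholds as length generalization. For powers of a single matrix, Turán's first main theorem [18] gives a version that tolerates errors. Our inequality extends it to noncommuting families and uses only subsequences, so no topic is ever repeated. It is related in spirit to Bochi's uniform inequalities for matrix products [3]. Spectral learning from short sequences [11] relies on singular-value conditions. Golowich, Liu and Shetty [10] learn related recurrent logit models efficiently, with queries at every depth.

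## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, $\mu(u)=1/(1+e^{-u})$ and $\psi(u)=\log(1+e^u)$. Then $\psi'=\mu$, $\psi''\le 1/4$ and $1-\mu=e^{-\psi}$. The standard basis vectors are $e_j$, and $\|x\|_V^2=x^\top Vx$.

**Problem setting.** We use the model of [5], writing $r$ for its history dimension $d_h$. There are $g\ge K$ topics, each containing at least one of finitely many items. Item $i$ has topic $z_i$. A *history* is a sequence of at most $K$ distinct topics.

In round $t\in[T]$, the learner sees features $x_{t,i}\in\mathbb R^{d_a}$, which may depend on the past. It displays a cascade $C_t$ of $K$ items with distinct topics. The user examines them in order and stops at the first click, and the learner observes the examined outcomes. An item with feature $x$, examined after history $s$, is clicked with probability $\mu(u_\star(s,x))$, where
$$u_\star(s,x)=\phi(s)^\top\Theta_\star x,\qquad \phi(s)\in\mathbb R^r .$$

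For $C=(i_1,\dots,i_K)$, let $s_k$ be the history before position $k$. The no-click probability under a logit function $u$ is
$$L_t(C;u)=\exp\Big(-\sum_{k=1}^K\psi\big(u(s_k,x_{t,i_k})\big)\Big).\tag{1}$$
Write $L_t(C)=L_t(C;u_\star)$ and $L_t^\star=\min_CL_t(C)$. For $\varepsilon\in(0,1)$, we study
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(L_t(C_t)-L_t^\star\big),\qquad M_T(\varepsilon)=\mathbb E\sum_{t=1}^T\mathbf 1\{L_t(C_t)>e^\varepsilon L_t^\star\}.$$
Rounds counted by $M_T(\varepsilon)$ are called *$\varepsilon$-suboptimal*. Since this criterion is relative, a long list does not satisfy it automatically.

**Assumption 1** (Boundedness [5])**.** *Always $\|x_{t,i}\|_2\le1$ and $\|\phi(s)\|_2\le1$, and $\|\Theta_\star\|_F\le S$ for a known $S\ge1$.*

Let $d=rd_a$ and $\kappa=1/\mu'(S)$. Every item has no-click probability at least $1/\kappa$. Let $\bar p<1$ be a uniform upper bound on these probabilities.

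**Definition 1** (Stability)**.** *A finite family of square matrices is stable if, for every $\rho>1$, there is a vector norm for which all their operator norms are at most $\rho$.*

Equivalently, the joint spectral radius is at most one [15].

**Assumption 2** (Stable linear encoder)**.** *There is a stable family $\{A_z\}$ with $\phi((s,z))=A_z\phi(s)$ for every history $(s,z)$.*

**Remark 1.** One-hot encodings of finite-state memories satisfy Assumption 2 with the $\ell_1$ norm. So does any update $h\mapsto B_zh+b_z$ whose matrices $B_z$ are nonexpansive in a common norm: append a constant coordinate $c$ and use the norm $|h|+R|c|$ with $R$ large. After rescaling, this includes last-topic features, sliding windows, plain or discounted topic counts, and probabilistic topic coverage.

In the **known-encoder** problem, the learner is given $\phi$, as in [5]. In the **unknown-encoder** problem, it knows only $r$ and that both assumptions hold.

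## 3 Main Results

### 3.1 Extrapolation from Short Histories

For $I=\{i_1<\dots<i_j\}$, write $A_I=A_{i_j}\cdots A_{i_1}$, with $A_\emptyset$ the identity.

**Theorem 1** (Extrapolation inequality)**.** *Let $A_1,\dots,A_n$ be a stable family on $\mathbb R^m$. For every vector $y$ and linear functional $\ell$,*
$$|\ell(A_{[n]}y)|\le\sum_{J\subseteq[n],\ |J|<m}5^{|J|}\max_{I\subseteq J}|\ell(A_Iy)|.$$

**Remark 2** (Sharpness)**.** Let every $A_i$ equal $\mathbf I+\mathbf N$, where $\mathbf Ne_j=e_{j+1}$ and $\mathbf Ne_m=0$. This matrix is stable, being similar to $\mathbf I+\tau\mathbf N$ for every $\tau>0$. With $y=e_1$ and $\ell=e_m^\top$, we have $\ell(A_Iy)=\binom{|I|}{m-1}$. The two sides of Theorem 1 then differ by exactly the factor $5^{m-1}$, for every $n\ge m-1$.

### 3.2 Algorithm

Set $m=r$ for a known encoder and $m=2r$ for an unknown one. Call a history *short* if its length is less than $m$. Let $\mathcal F$ be the class of logit functions allowed by Assumptions 1 and 2, with $\phi$ fixed if it is known.

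**Probes.** To *probe* $(s,i)$, where $s$ is short and $z_i\notin s$, display any cascade that begins with the topics $s$ followed by item $i$. Record the outcome at $i$ if it is examined. Let $\nu_z$ be the law obtained by drawing a length uniformly from $\{0,\dots,m-1\}$, then a uniform history of that length avoiding $z$.

> **Algorithm 1** `TopicCB-Probe`
>
> **Input:** accuracy $\varepsilon$, and the threshold $\eta\le1$ specified in Appendix C.1.
>
> Initialize $V=\mathbf I_d$ (known encoder), or $V_z=\mathbf I_{d_a}$ for each topic (unknown encoder). In each round $t$:
>
> 1. *Known encoder.* If some short $s$ and item $i$ with $z_i\notin s$ have $\|\varphi\|_{V^{-1}}>\eta$, where $\varphi=x_{t,i}\otimes\phi(s)$, probe $(s,i)$ and add $\varphi\varphi^\top$ to $V$.
> 2. *Unknown encoder.* If some item has $\|x_{t,i}\|_{V_{z_i}^{-1}}>\eta$, draw $s\sim\nu_{z_i}$, probe $(s,i)$ and add $x_{t,i}x_{t,i}^\top$ to $V_{z_i}$.
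> 3. If no probe is due, choose $\hat u\in\mathcal F$ whose negative log-likelihood on the recorded outcomes is within $1$ of the infimum. Display a minimizer of $L_t(\cdot\,;\hat u)$.

**Cascade selection.** The minimizer in step 3 can be found by the Bellman recursion of [5]. The likelihood problem is convex when the encoder is known. Our guarantees are statistical, and we do not claim polynomial running time.

### 3.3 Sample Complexity and Regret Bounds

**Theorem 2** (Upper bounds)**.** *Suppose Assumptions 1 and 2 hold, $K\ge m$ and $T\ge2$. Algorithm 1 uses feedback from the first $m$ positions only, and $M_T(\varepsilon)\le B/\varepsilon^2$, where*
$$B=\begin{cases}(c_1K/r)^{2r}\,d_a^2\log^2T&\text{for a known encoder},\\[2pt] c_2\,(gK)^{2r}\,d_a(g+d_a)\log^2(gd_aT)&\text{for an unknown encoder}.\end{cases}$$
*Here $c_1$ depends only on $S$, and $c_2$ only on $r$ and $S$.*

**Theorem 3** (Lower bounds)**.** *Let $g=K$. For every learner with full cascade feedback, each bound below holds on some instance satisfying Assumptions 1 and 2.*

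*(a) With a known encoder and $K\ge17r^{3/2}$,*
$$M_T(\varepsilon)\ge\tfrac18\min\Big\{T,\ \Big(\frac K{120r}\Big)^{2r}\frac{d_a^2}{\varepsilon^2}\Big\}.$$

*(b) With an unknown encoder, $d_a=1$ and $K\ge K_0(r)$,*
$$M_T(\varepsilon)\ge c(r)\min\{T,\ K^{4r+1}/\varepsilon^2\},\qquad c(r)>0.$$

**Proposition 1** (Necessity of depth and stability)**.**

*(a) In either problem, if $K\ge m$ and the learner observes only the first $m-1$ positions, then $M_T(\varepsilon)\ge T/2$ on some instance satisfying both assumptions.*

*(b) Let $1<\rho\le8/7$ and $\varepsilon\le1/20$. For the known, linear, unstable encoder $\phi(s)=\rho^{|s|-K}$, every learner has $M_T(\varepsilon)\ge\frac18\min\{T,\rho^{2K}/49\}$ on some instance satisfying Assumption 1.*

**Discussion of Theorems 2 and 3.** Together with $M_T\le T$, the known-encoder bounds match up to logarithms and a factor $e^{O(r)}$. For an unknown encoder with $g=K$ and fixed dimensions, both bounds have order $K^{4r+1}/\varepsilon^2$. Thus feedback below position $m$ cannot improve these rates, while losing position $m$ prevents learning altogether.

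**Corollary 1** (Regret upper bound)**.** *In the setting of Theorem 2, the choice $\varepsilon=\min\{1/2,(B/T)^{1/3}\}$ gives*
$$\mathrm{Regret}_T\le2\,\bar p^{K}B^{1/3}T^{2/3}.$$

This choice does not require $\bar p$, and the bound has no additive term.

**Theorem 4** (Minimax regret and the cost of optimism)**.** *Fix $r\ge2$, $p\in(0,1)$ and $S\ge3\big(1+|\log\frac{1-p}{p}|\big)$. Let $K\ge r$, $d_a\ge3$ and $T\ge2$. Consider known-encoder instances satisfying both assumptions with $\bar p\le p$, and put*
$$\Psi=\min\big\{p^KT,\ \ p^K(d_aT)^{2/3},\ \ p^{K/2}d_a\sqrt T\big\}.$$
*For constants $c,c'>0$ depending only on $r,p,S$:*

*(a) The minimax regret lies between $c\Psi$ and $c'K^{2r/3}\log^2(KT)\,\Psi$.*

*(b) On some such instance, `TopicCB-UCB`, tuned as in [5, Theorem 1], has*
$$\mathrm{Regret}_T\ge c\min\Big\{\frac{p^KT}{K\sqrt{\log(KT)}},\ p^{K/2}d_a\sqrt T\Big\}.$$

**Discussion of Theorem 4.** The $T^{2/3}$ term is the minimum throughout $d_a^2\le T\le d_a^2p^{-3K}$. Beyond this range, the rate of [5] is optimal. For fixed dimensions, take $T=\lceil p^{-3K/2}\rceil$ and let $K$ grow. Algorithm 1 has regret $O((\log T)^{(2r+2)/3})$, while part (b) gives $\Omega(T^{1/6})$. The instance has $g=K$, so the regret of Algorithm 1 stays polylogarithmic even if it is not given the encoder.

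### 3.4 Regret Analysis

The proofs rest on three ideas.

First, to prove Theorem 1, we follow the state inside a subspace that short subsequences already represent well. Whatever leaves that subspace starts a new trajectory in a subspace of one higher dimension, as in the Arnoldi iteration. Trajectories can branch at any position, but only $m-1$ times in succession. Residuals never exceed their parents in norm, which removes all dependence on conditioning.

Second, the error of a fitted model is itself the output of a stable recurrence. Its dimension is $r$ when the encoder is known and $2r$ otherwise. Theorem 1 therefore transfers accuracy on probes to every cascade.

Third, optimism displays only cascades that could be optimal. If an informative topic discourages later clicks, it is soon placed last, where it is rarely examined. Moving it to the top costs at most $\bar p^K$ per round.

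## 4 Conclusion

For stable linear topic memories, the depth to which users must be observed depends on the dimension of the memory and not on the length of the list. We determined this depth exactly, along with the polynomial cost of extrapolating from it. The exact polynomial factor in Theorem 4(a) remains open. For unknown encoders, so do efficient fitting and the optimal dependence on $g\gg K$.

## A The Extrapolation Inequality

It suffices to treat matrices that are nonexpansive in some norm $|\cdot|$. The general case follows by applying the result to $A_i/\rho$ and letting $\rho\downarrow1$.

Let $\mathcal Q_J$ be the convex hull of $\{\pm A_Iy:I\subseteq J\}$. Let $F(J)=\max_{I\subseteq J}|\ell(A_Iy)|$, so that $|\ell|\le F(J)$ on $\mathcal Q_J$. Call $(J,W,\xi)$ *admissible* if $W$ is a subspace of dimension $|J|+1$, $\xi\in W$, and
$$\{w\in W:|w|\le|\xi|\}\subseteq5^{|J|}\mathcal Q_J .$$

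**Lemma A.1.** *Let $(J,W,\xi)$ be admissible and $a=\max J$, with $\max\emptyset=0$. Then*
$$|\ell(A_n\cdots A_{a+1}\xi)|\le\sum_{J'\subseteq[n]:\ J'\cap[a]=J,\ |J'|<m}5^{|J'|}F(J').$$

### A.1 Proof of Theorem 1

The case $y=0$ is trivial. Otherwise, apply Lemma A.1 to the admissible triple $(\emptyset,\mathbb Ry,y)$. ∎

### A.2 Proof of Lemma A.1

We use downward induction on $|J|\le m-1$. Let $\mathcal B=\{w\in W:|w|\le|\xi|\}$ and $y_a=\xi$. For $j>a$, let $y_j$ be a point of $\mathcal B$ nearest to $A_jy_{j-1}$, and put $\xi_j=A_jy_{j-1}-y_j$. Telescoping gives
$$A_n\cdots A_{a+1}\xi=y_n+\sum_{j=a+1}^nA_n\cdots A_{j+1}\xi_j.\tag{2}$$
Since $y_n\in\mathcal B$, we have $|\ell(y_n)|\le5^{|J|}F(J)$.

Fix $j$ with $\xi_j\ne0$ and write $b=A_jy_{j-1}$. Then $|b|\le|\xi|$ and $b\notin\mathcal B$, so $b\notin W$. This is impossible when $|J|=m-1$, which proves the base case.

Otherwise, let $\delta=\operatorname{dist}(b,W)>0$. A point of $W$ nearest to $b$ has norm at most $|\xi|+\delta$, so it lies within $\delta$ of $\mathcal B$. Also $0\in\mathcal B$. Therefore
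$$|\xi_j|\le\min\{2\delta,|\xi|\}.$$

Let $W'=W+\mathbb Rb$, which contains $\xi_j$. Take any $w'=cb+w$ with $w\in W$ and $|w'|\le|\xi_j|$. From $|c|\delta\le|w'|\le2\delta$ we get $|c|\le2$. Hence $|w|\le|w'|+2|b|\le3|\xi|$, that is, $w\in3\mathcal B$.

Because $j>\max J$, both $\mathcal Q_J$ and $A_j\mathcal Q_J$ lie in $\mathcal Q_{J\cup\{j\}}$. Since $b\in A_j\mathcal B$, it follows that
$$w'\in(2+3)\,5^{|J|}\mathcal Q_{J\cup\{j\}} .$$
Thus $(J\cup\{j\},W',\xi_j)$ is admissible.

By induction, the $j$th summand of (2) contributes at most the sum over sets with $J'\cap[j]=J\cup\{j\}$ and $|J'|<m$. As $j$ varies, these sets and $J$ itself partition the range of summation in the lemma. ∎

## B Concentration Bounds

For a probe round $\tau$, let $x_\tau$ be the probed feature and $\pi_\tau$ the conditional law of the probed history. This law is a point mass when the encoder is known. Define
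$$\mathcal E_t(u)=\sum_{\text{probes }\tau<t}\mathbb E_{s\sim\pi_\tau}\big(u(s,x_\tau)-u_\star(s,x_\tau)\big)^2 .$$

**Lemma B.1** (Covering)**.** *There is a finite $\mathcal F_0\subseteq\mathcal F$ approximating every member of $\mathcal F$ within $1/T$, uniformly over short histories and $\|x\|_2\le1$. For a known encoder, $\log|\mathcal F_0|\le d\log(1+2ST)$. For an unknown encoder, $\log|\mathcal F_0|=O_{r,S}((g+d_a)\log(gd_aT))$.*

**Lemma B.2** (Estimation error)**.** *With probability at least $1-1/T$, every estimate $\hat u$ used in a round $t\le T$ satisfies*
$$\mathcal E_t(\hat u)\le\beta:=10\kappa^{m+1}\big(1+\log(T|\mathcal F_0|)\big).$$

### B.1 Proof of Lemma B.1

For a known encoder, take a Euclidean $1/T$-net of the parameter ball.

For an unknown encoder, there are at most $g^m$ short histories $s$. Each coordinate of $\Theta^\top\phi(s)$ lies in $[-S,S]$. It is a polynomial of degree at most $m+1$ in the $gr^2+r+rd_a$ entries of $\{A_z\}$, $\phi(\emptyset)$ and $\Theta$.

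Subtract from these polynomials every point of a grid on $[-S,S]$ with mesh at most $1/(T\sqrt{d_a})$. Two models giving the same signs to all the resulting polynomials are within $1/T$ in the required sense. Choose one model for each sign pattern realized in $\mathcal F$, and apply Lemma E.2. ∎

### B.2 Proof of Lemma B.2

We use the standard Hellinger argument for likelihood estimators [19]. Let $Z_\tau(u)$ be the log-loss of $u$ minus that of $u_\star$ on the outcome recorded in round $\tau$, or zero if none is recorded.

Condition on the probed item being examined, and let $a,a'$ be its click probabilities under $u,u_\star$. Then $e^{-Z_\tau(u)/2}$ has mean
$$\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le1-\frac{(a-a')^2}4\le1-\frac{(u-u_\star)^2}{4\kappa^2}.$$
Whatever history is drawn, the item is examined with probability at least $\kappa^{-(m-1)}$. Consequently
$$\exp\Big(\frac{\mathcal E_t(u)}{4\kappa^{m+1}}-\frac12\sum_{\tau<t}Z_\tau(u)\Big)$$
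is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$,
$$\mathcal E_t(u)\le\kappa^{m+1}\Big(2\sum_{\tau<t}Z_\tau(u)+4\log(T|\mathcal F_0|)\Big)\quad\text{for all }t\text{ and }u\in\mathcal F_0 .$$

Let $u\in\mathcal F_0$ approximate $\hat u$. The log-loss is $1$-Lipschitz in the logit, so $\sum_{\tau<t}Z_\tau(u)\le\sum_{\tau<t}Z_\tau(\hat u)+1\le2$. Finally, $\mathcal E_t(\hat u)\le2\mathcal E_t(u)+2/T\le\beta$. ∎

## C Upper Bounds

### C.1 Proof of Theorem 2

As in KWIK learning [13], we show that rounds without a probe are accurate and then count the probes. Work on the event of Lemma B.2, whose failure adds at most $1$ to $M_T(\varepsilon)$.

Fix a round $t$ without a probe and put $\Delta=\hat u-u_\star$. It suffices to show that every cascade satisfies
$$\sum_{k=1}^K|\Delta(s_k,x_{t,i_k})|\le\varepsilon/2.\tag{3}$$
Indeed, $\psi$ is $1$-Lipschitz, so (1) and (3) bound the error in every $\log L_t(C;\hat u)$ by $\varepsilon/2$. The selected cascade then has $L_t(C_t)\le e^\varepsilon L_t^\star$.

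For fixed $x$ and a known encoder, $\Delta(s,x)$ is linear in $\phi(s)$. For an unknown encoder, it is linear in the pair $(\hat\phi(s),\phi(s))\in\mathbb R^{2r}$. The block-diagonal updates of this pair are stable, using the maximum of the two norms. In both cases Theorem 1 gives
$$|\Delta(s,x)|\le\sum_{J\subseteq[|s|],\ |J|<m}5^{|J|}\max_{I\subseteq J}|\Delta(s_I,x)|,\tag{4}$$
where $s_I$ is the subsequence indexed by $I$. Any item that may follow $s$ may also follow $s_I$.

**Known encoder.** The vectorized parameter error has squared $V$-norm at most $\beta+4S^2$. Since no probe is due, $|\Delta(s,x_{t,i})|\le\eta\sqrt{\beta+4S^2}$ whenever $s$ is short and $z_i\notin s$. Moreover,
$$\sum_{k=1}^K\sum_{j<r}5^j\binom{k-1}j=\sum_{j<r}5^j\binom K{j+1}\le\Lambda:=\Big(\frac{5eK}r\Big)^r .$$
By (4), condition (3) holds with
$$\eta=\frac{\varepsilon}{2\Lambda\sqrt{\beta+4S^2}} .$$
Lemma E.1 bounds the number of probes by $2d\log(1+T)/\eta^2$. Substituting $\beta=O_S(\kappa^{r+1}d\log T)$ and $d^2\le4^rd_a^2$ proves the first bound.

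**Unknown encoder.** Write $\Delta(s,x)=\langle\Delta_s,x\rangle$, where $\|\Delta_s\|_2\le2S$. Let $R_z=\mathbb E_{s\sim\nu_z}\|\Delta_s\|_{V_z}^2$. By the definition of $V_z$,
$$\sum_zR_z\le\mathcal E_t(\hat u)+4S^2g\le\beta+4S^2g .$$

Let $x$ be the current feature of an item of topic $z$. Since no probe is due, $\mathbb E_{s\sim\nu_z}\Delta(s,x)^2\le\eta^2R_z$. Each history of length $j<m$ avoiding $z$ has $\nu_z$-probability at least $1/(mg^j)$. Hence
$$\sum_{|s'|=j,\ z\notin s'}\Delta(s',x)^2\le mg^j\eta^2R_z.\tag{5}$$

Now let $s$ be a history of length less than $K$ avoiding $z$. It has at most $K^j$ subsequences of length $j$, and they are distinct because its topics are distinct. Each index set of size $j$ lies in at most $K^{m-1-j}$ of the sets $J$ in (4). Replace the maximum in (4) by a sum, then use Cauchy–Schwarz, (5) and $g\ge K$:
$$|\Delta(s,x)|\le5^m\sum_{j<m}K^{m-1-j}\sqrt{K^j\,mg^j\eta^2R_z}\le\Lambda'\eta\sqrt{R_z},\qquad\Lambda':=5^mm^{3/2}(gK)^{(m-1)/2}.$$

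The topics of a cascade are distinct, so their values $\sqrt{R_z}$ sum to at most $\sqrt{K(\beta+4S^2g)}$. Thus (3) holds with
$$\eta=\frac\varepsilon{2\Lambda'\sqrt{K(\beta+4S^2g)}} .$$
Applying Lemma E.1 to each $V_z$ bounds the number of probes by
$$\frac{2gd_a\log(1+T)}{\eta^2}=O_{r,S}\Big(\frac{(gK)^md_a(\beta+g)\log T}{\varepsilon^2}\Big).$$
Lemma B.1 and $m=2r$ give the second bound. ∎

### C.2 Proof of Corollary 1

Every round has regret at most $\bar p^K$. A round that is not $\varepsilon$-suboptimal has regret at most $(1-e^{-\varepsilon})L_t(C_t)\le\varepsilon\bar p^K$. Hence
$$\mathrm{Regret}_T\le\bar p^K\min\{T,\ B/\varepsilon^2+\varepsilon T\}.$$
Use the second term if $(B/T)^{1/3}\le1/2$, and the first otherwise. ∎

### C.3 Proof of the Upper Bound in Theorem 4

The first term of $\Psi$ bounds the regret of any policy, and Corollary 1 handles the second. For the third, [5, Theorem 1 and Appendix D.2] bounds the regret of `TopicCB-UCB` by
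$$O_S\big((p^{(K-1)/2}d\sqrt T+Kd^2)\log^2(KT)\big).$$
If the third term of $\Psi$ is smallest, then $T\ge d_a^2p^{-3K}$, so $\Psi\ge d_a^2$. The additive term is then $O(K\Psi)$, and $K\le K^{2r/3}$. ∎

## D Lower Bounds

All instances below have $g=K$ and fixed item features. They are indexed by a uniformly random $v\in\{\pm1\}^q$, and expectations include $v$. A lower bound on an average therefore holds for some instance. Let $u_v$ be the logit function, and let $v^{(j)}$ be $v$ with coordinate $j$ flipped. We use this form of Assouad's argument [17].

**Lemma D.1** (Testing)**.** *Define*
$$D_t=\frac1{8q}\sum_{j=1}^q\mathbb E\sum_{(s,x)}\big(u_v(s,x)-u_{v^{(j)}}(s,x)\big)^2,$$
*where the inner sum runs over all examinations before round $t$. If $F_1,\dots,F_q\in[-1,1]$ are functions of $C_t$, then $\mathbb E\sum_jv_jF_j\le q\sqrt{D_t/2}$.*

*Proof.* Let $P_v$ be the law of the interaction up to the choice of $C_t$. The divergence between Bernoulli laws with logits $u,u'$ is at most $(u-u')^2/8$, since $\psi''\le1/4$. By the chain rule, $D_t$ bounds the average of $\mathrm{KL}(P_v\|P_{v^{(j)}})$ over $v$ and $j$. Pairing $v$ with $v^{(j)}$ gives $\mathbb E[v_jF_j]\le\mathbb E\,\mathrm{TV}(P_v,P_{v^{(j)}})$. Apply Pinsker's and Jensen's inequalities. ∎

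Below, $\mathbf N$ is the shift of Remark 2 on $\mathbb R^r$, and $\mathbf E=e_1e_r^\top$. We also use that $1/4\le\mu\le3/4$ on $[-1,1]$.

### D.1 Proof of Theorem 3(a)

**Construction.** Let $q=d_a$. Each topic has an item with feature $\sigma/\sqrt q$ for every $\sigma\in\{\pm1\}^q$. Set
$$\phi(s)=\frac1{\sqrt r}\left(\binom{|s|}j\Big/\binom Kj\right)_{j=0}^{r-1},\qquad h_k=\frac{\binom{k-1}{r-1}}{\binom K{r-1}},\qquad H=\sum_{k=1}^Kh_k=\frac{\binom Kr}{\binom K{r-1}} .$$
By Pascal's rule, the update matrix is similar to $\mathbf I+\mathbf N$, so it is stable. Put $\omega=16\varepsilon/(qH)$ and $\Theta_v=\omega\sqrt{rq}\,e_rv^\top$. Since $H=(K-r+1)/r\ge16\sqrt r$, we have $\|\Theta_v\|_F=\omega q\sqrt r\le1$. The logit of an item with sign vector $\sigma_k$ at position $k$ is $\omega h_k\langle v,\sigma_k\rangle$.

**Information.** Position $k$ is examined with probability at most $(3/4)^{k-1}$, and one flip changes its logit by $2\omega h_k$. Thus $D_t\le1/2$ whenever
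$$t-1\le T_0:=\frac{q^2H^2}{256\,\varepsilon^2\sum_k(3/4)^{k-1}h_k^2}.\tag{6}$$

**Suboptimality.** For such $t$, let $X=1-(qH)^{-1}\sum_kh_k\langle v,\sigma_{t,k}\rangle\in[0,2]$. Lemma D.1 gives $\mathbb EX\ge1/2$, so $\mathbb P(X>1/4)\ge1/8$. The optimal cascade uses $v$ at every position, and therefore
$$\log\big(L_t(C_t)/L_t^\star\big)\ge\tfrac14\omega qHX=4\varepsilon X .$$
It follows that $M_T(\varepsilon)\ge\frac18\min\{T,T_0\}$. Finally,
$$\sum_{n\ge0}(3/4)^n\binom n{r-1}^2\le\Big(\sum_{n\ge0}(\sqrt3/2)^n\binom n{r-1}\Big)^2\le(1-\sqrt3/2)^{-2r}\le56^r .$$
Hence $T_0\ge q^2\binom Kr^2/(256\cdot56^r\varepsilon^2)\ge(K/(120r))^{2r}q^2/\varepsilon^2$. ∎

### D.2 Proof of Theorem 3(b)

**Construction.** Each topic has one item, with feature $1$, so the learner chooses only an order. Let $q=K$ and $\lambda=K/(K+1)$. For $\omega\in(0,1]$ chosen below, set
$$A_z=\lambda\Big(\mathbf I+\frac{\mathbf N+\omega v_z\mathbf E}K\Big),\qquad\phi(\emptyset)=e_1,\qquad\Theta=e_r .$$
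Since $\|\mathbf N+\omega v_z\mathbf E\|_2\le1$, each $A_z$ is a Euclidean contraction, and both assumptions hold. The logit after $s=(z_1,\dots,z_n)$ is $u_v(s)=e_r^\top A_{z_n}\cdots A_{z_1}e_1$.

**Information.** In the expansion of this product, reaching $e_r$ from $e_1$ takes at least $r-1$ nonidentity factors. So
$$|u_v(s)|\le\sum_{l\ge r-1}\binom nlK^{-l}\le e\,(n/K)^{r-1}.$$
Flipping $v_z$ has no effect unless $z=z_j$ for some $j\le n$. In that case the logit changes by
$$\frac{2\lambda\omega}K\,\big|u_v(z_1,\dots,z_{j-1})\,u_v(z_{j+1},\dots,z_n)\big|\le2e^2\omega\,n^{2r-2}K^{1-2r}.$$
Only $n$ flips affect position $n+1$, which is examined with probability at most $(3/4)^n$. Therefore
$$D_t\le\frac{e^4}2(t-1)\,\omega^2K^{1-4r}\sum_{n\ge1}(3/4)^nn^{4r-3}=O_r\big((t-1)\,\omega^2K^{1-4r}\big).\tag{7}$$

**The value of an order.** Let $a_n=\lambda^n\binom n{r-1}K^{1-r}\in[0,1]$ be the logit at $\omega=0$. Expanding in $\omega$ gives
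$$\Big|u_v(s)-a_n-\frac{\lambda\omega}K\sum_{j=1}^nv_{z_j}a_{j-1}a_{n-j}\Big|\le\sum_{l\ge2}\binom nl\Big(\frac\omega K\Big)^l\le\omega^2 .$$
In particular, $|u_v(s)-a_n|\le2\omega$. By Taylor's theorem for $\psi$, an order $C=(z_1,\dots,z_K)$ satisfies
$$\Big|-\log L_t(C)-\sum_{n=0}^{K-1}\psi(a_n)-\omega Q_v(C)\Big|\le2K\omega^2,\tag{8}$$
where
$$Q_v(C)=\sum_{j=1}^Kw_jv_{z_j},\qquad w_j=\frac\lambda K\sum_{n=j}^{K-1}\mu(a_n)a_{j-1}a_{n-j}\in\Big[0,\frac{K-j}K\Big].$$

Put $a=e^{-1}(8r)^{1-r}$, $\alpha=a^2/64$ and $\zeta=\alpha^2/8$. For large $K$, we have $a_n\ge a$ whenever $K/8\le n\le K$. If $K/4\le j\le K/2$, the terms with $n\ge3K/4$ number at least $K/8$ and give $w_j\ge a^2/32=2\alpha$. The last $\lfloor\alpha K\rfloor$ positions have $w_j\le\alpha$.

Pair each of these last positions with a distinct position in $[K/4,K/2]$. Start from a fixed order, for which $\mathbb EQ_v=0$. Swap a pair whenever its earlier topic has sign $-1$ and its later topic has sign $+1$. Each pair gains at least $2\alpha$ with probability $1/4$. For large $K$,
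$$\mathbb E\max_CQ_v(C)\ge\alpha\lfloor\alpha K\rfloor/2\ge2\zeta K .$$

**Suboptimality.** Take $\omega=4\varepsilon/(\zeta K)$, which is at most $\zeta/16$ for large $K$. By (7), $D_t\le2\zeta^2$ whenever $t-1\le c'(r)K^{4r+1}/\varepsilon^2$, for some $c'(r)>0$. For these rounds, apply Lemma D.1 with $F_z$ equal to the weight of the position of $z$. This gives $\mathbb EQ_v(C_t)\le\zeta K$.

The variable $X=(\max_CQ_v(C)-Q_v(C_t))/K\in[0,2]$ thus has mean at least $\zeta$. It exceeds $\zeta/2$ with probability at least $\zeta/4$. On that event, (8) yields
$$\log\big(L_t(C_t)/L_t^\star\big)>\omega K\zeta/2-4K\omega^2\ge\omega K\zeta/4=\varepsilon .$$
Summing over these rounds proves the claim. ∎

### D.3 Proof of Proposition 1

(a) Give each topic two items, with features $\pm1$. Let $\phi(\emptyset)=e_1$ and $v\in\{\pm1\}$. For a known encoder, take $A_z=\mathbf N+\mathbf E$ and $\Theta=ve_r$. For an unknown encoder, take $A_z=\mathbf N+v\mathbf E$ and $\Theta=e_r$. These updates are orthogonal, hence stable.

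In both cases, the logits at positions $1,\dots,m-1$ do not depend on $v$, while feature $x$ at position $m$ has logit $vx$. The learner therefore chooses the wrong sign there with probability $1/2$. This multiplies the no-click probability by $\mu(1)/\mu(-1)=e>e^\varepsilon$.

(b) Repeat Appendix D.1 with $r=q=1$ and $h_k=\rho^{k-1-K}$. Here $H\ge1/\rho\ge16\varepsilon$, so $\|\Theta_v\|_F\le1$. Since $3\rho^2/4\le48/49$, we have $\sum_k(3/4)^{k-1}h_k^2\le49\rho^{-2K}$. Then (6) gives $T_0\ge\rho^{2K}/49$. ∎

### D.4 Proof of the Lower Bounds in Theorem 4

**Construction.** Let $b=\log\frac{1-p}p$, $q=d_a-2$ and $0<\omega\le1/q$. There are $K-1$ ordinary topics, each with one item of feature $(1,0,0_q)$. One special topic has the items $(0,1,\sigma/\sqrt q)/\sqrt2$ for $\sigma\in\{\pm1\}^q$.

The encoder equals $e_1$ until the special topic has appeared, and $e_2$ afterwards. It is stable by Remark 1. The first two rows of $\Theta_v$ are
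$$\big(b+1/K,\ \sqrt2(b+1),\ \sqrt{2q}\,\omega v^\top\big)\qquad\text{and}\qquad(b,0,0_q),$$
and the others are zero. Thus $\|\Theta_v\|_F^2\le6(|b|+1)^2\le S^2$.

Ordinary items have logit $b+1/K$ before the special topic and $b$ after it. Special items have logit $b+1+\omega\langle v,\sigma\rangle\in[b,b+2]$. All no-click probabilities are therefore at most $p$.

The optimal cascade places the special item $\sigma=v$ last, and $L_t^\star\ge e^{-3}p^K$. Suppose the learner places $\sigma_t$ at position $k_t$. We have $L-L^\star\ge L^\star\log(L/L^\star)$, and $\psi'\ge1-p$ on $[b,\infty)$. With $c_0=e^{-3}(1-p)$, the regret averaged over $v$ is at least
$$c_0p^K\Big(G+\omega\sum_t\big(q-\mathbb E\langle v,\sigma_t\rangle\big)\Big),\qquad G:=\mathbb E\sum_t\frac{K-k_t}K.\tag{9}$$

Let $n_*$ be the expected number of examinations of special items. Then $D_t\le\omega^2n_*/2$. By Lemma D.1 and (9),
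$$\omega^2n_*\le1\quad\Longrightarrow\quad\text{average regret}\ \ge\tfrac12c_0p^K\omega qT.\tag{10}$$

**Arbitrary learners.** By convexity in $k$, $p^{k-1}\le p^{K-1}+2(K-k)/K$ on $[1,K]$. So $n_*\le Tp^{K-1}+2G$. Choose
$$\omega=\min\big\{1/q,\ (qT)^{-1/3},\ (2Tp^{K-1})^{-1/2}\big\}.$$
If $G\le1/(4\omega^2)$, then (10) applies. Otherwise (9) is at least $c_0p^K/(4\omega^2)\ge c_0p^K\omega qT/4$. Since $q\ge d_a/3$, either case gives $c\Psi$. This proves part (a).

**`TopicCB-UCB`.** We use the following facts from [5, Section 3.2 and Corollary C.2]. The algorithm minimizes the no-click probability under the logits $\langle\varphi,\hat\theta_t\rangle+\gamma_t\|\varphi\|_{\mathbf H_t^{-1}}$. The positive definite matrix $\mathbf H_t$ dominates $\kappa^{-1}\sum\varphi\varphi^\top$, summed over past observations, and $\gamma_t\le\gamma_T=O(\sqrt{d\log(KT)})$. With probability at least $1-1/(T+1)$, we have $\|\hat\theta_t-\theta_\star\|_{\mathbf H_t}\le\gamma_t$ for all $t\le T$.

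Let $U_1$ and $U_2$ be the optimistic logits of an ordinary item before and after the special topic. Choosing $k_t<K$ requires $U_2\ge U_1$. Let $n_t$ count the past observations of ordinary items after the special topic. On the confidence event,
$$U_1\ge b+1/K,\qquad U_2\le b+2\gamma_T\sqrt{\kappa/n_t}.$$
On this event, $k_t<K$ therefore forces $n_t\le n_0:=4\kappa\gamma_T^2K^2$.

Split $n_*$ over three kinds of rounds.

- Rounds with $k_t=K$ contribute at most $Tp^{K-1}$.
- Rounds with $k_t<K$ and $n_t>n_0$ occur only off the confidence event, and contribute at most $1$.
- In rounds with $k_t<K$ and $n_t\le n_0$, an examined special item is skipped with probability at least $1/\kappa$, which increases $n_t$. At most $n_0+1$ such increases can occur, so these rounds contribute at most $\kappa(n_0+1)$.

Hence $n_*\le\bar n:=Tp^{K-1}+1+\kappa(n_0+1)=Tp^{K-1}+O(d_aK^2\log(KT))$. This bound does not depend on $\omega$ or on how ties are broken. Taking $\omega=\min\{1/q,\bar n^{-1/2}\}$ in (10) proves part (b). ∎

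## E Auxiliary Lemmas

**Lemma E.1** (Elliptical potential [1, Lemma 11])**.** *Let $y_1,\dots,y_n\in\mathbb R^d$ have Euclidean norm at most $1$, and let $V_j=\mathbf I_d+\sum_{i<j}y_iy_i^\top$. Then*
$$\sum_{j=1}^n\min\{1,\|y_j\|_{V_j^{-1}}^2\}\le2d\log(1+n/d).$$

**Lemma E.2** (Warren's bound, in the form given in [9])**.** *A list of $n$ real polynomials of degree at most $k$ in $P\le n$ variables realizes at most $(8ekn/P)^P$ sign patterns in $\{-,0,+\}^n$.*

A list with fewer than $P$ polynomials can be padded by repetition before applying Lemma E.2.
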